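# Bounded Role Chains and UCQ-Rewritability: From DL-Lite with Complex Role Inclusions to SROIQ Instance Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

In ontology-based data access, a query without a first-order rewriting may acquire one when something is known about the data. Andreşel, Ibáñez-García, Ortiz and Šimkus obtained such rewritings for DL-Lite with complex role inclusions (CRIs) by bounding the length of role chains in the data. We determine exactly which assumptions on role assertions give rewritings into unions of conjunctive queries (UCQs) for all ontologies of the following logics.

Fix finitely many data roles and any class $\mathcal C$ of role graphs, and leave concept assertions unrestricted. We prove that three conditions are equivalent:

- $\mathcal C$ is *chain-bounded*, which permits long paths provided they have shortcuts.
- Every conjunctive query over DL-Lite with regular CRIs has a UCQ rewriting over $\mathcal C$.
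- Under unique names, every instance query over $\mathcal{SROIQ}$, the logic underlying OWL 2 DL, has a rewriting over $\mathcal C$ into a UCQ with inequalities.

The rewritings can be computed from the chain bound. If $\mathcal C$ is closed under induced subgraphs and excludes a half-graph, we obtain a dichotomy: either all these rewritings exist, or some atomic query over DL-Lite with CRIs is not in $\mathrm{AC}^0$ over $\mathcal C$. We also show that the dichotomy needs its half-graph assumption, and that the characterization fails for conjunctive queries over ontologies with disjunction.

## 1 Introduction

Ontology-based data access (OBDA) relies on *query rewriting*: an ontology and a query are compiled into a query that a database system can evaluate directly. The DL-Lite family guarantees that this is possible over all datasets (Calvanese et al., 2007), and it does so by excluding recursion along the data.

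For example, consider a database of machine components with a role $\mathrm{partOf}$. An assembly is recalled if one of its critical parts is, and a sealed part is recalled together with its assembly:

$$\exists \mathrm{partOf}^-.(\mathrm{Recalled}\sqcap\mathrm{Critical})\sqsubseteq \mathrm{Recalled},\qquad \mathrm{Sealed}\sqcap\exists\mathrm{partOf}.\mathrm{Recalled}\sqsubseteq\mathrm{Recalled}.$$

A recall can travel arbitrarily far, so the query $\mathrm{Recalled}(x)$ has no first-order (FO) rewriting. We may also want axioms such as

$$\mathrm{Recalled}\sqsubseteq\mathrm{Repaired}\sqcup\mathrm{Replaced},\qquad \mathrm{Certified}\sqsubseteq{\leq}2\,\mathrm{partOf}^-.\mathrm{Repaired}.$$

These take us to logics in which query answering is coNP-hard in data complexity (Schaerf, 1993).

Andreşel, Ibáñez-García, Ortiz and Šimkus (2018) proposed to move part of the restriction from the ontology to the data. They extended DL-Lite with *complex role inclusions* (CRIs). For a recursion-safe fragment, they showed that the CRIs can be unfolded if the paths on which they fire have bounded length, and they obtained such bounds from order constraints on dimensions. They left other description logics for future work. Their result raises a general question:

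> *Which assumptions on the data make all ontology-mediated queries rewritable, and how much stronger must they be for more expressive logics?*

Bounded depth is not the answer. If parts can be shared, a recall can zigzag between parts and assemblies indefinitely in a hierarchy with two levels. Conversely, arbitrary depth turns out to be harmless when the hierarchy is a forest stored with its transitive closure.

We answer the question for assumptions on role assertions and for rewritings into unions of conjunctive queries (UCQs). The relevant objects are *chains*: walks with coloured steps in which no edge leads from the start of a step to the end of a later step of the same colour. A class of data is *chain-bounded* if, for each number of colours, its chains have bounded length.

This condition is necessary already for atomic queries over DL-Lite with CRIs. Our main result is that it is sufficient for every instance query over $\mathcal{SROIQ}$, under unique names and with inequalities in the rewriting. Thus **disjunction, counting and nominals require no stronger assumption on the data than DL-Lite with CRIs does**. The condition is also sufficient for all conjunctive queries over DL-Lite with regular CRIs (Theorem 3).

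The proof gives a guarantee for each individual dataset: if its chains are short, every certain answer follows from a bounded part of it (Theorems 1 and 2). Chain-bounded classes can have unbounded clique-width, so we do not decompose the data. Instead we descend through minimal inconsistent subsets, and show that a long descent traces a long chain.

We also ask whether full first-order logic can rewrite more. For classes that are closed under induced subgraphs and exclude a half-graph, the boundary stays the same, even for constant-depth circuits (Theorem 4). Two counterexamples mark the limits of these results.

## 2 Preliminaries

**Data.** A *role* is a role name $p$ or its inverse $p^-$. We fix a finite nonempty set $\Sigma$ of role names that may occur in the data, and write $\Sigma^\pm$ for these names and their inverses. Ontologies may use further roles.

A *role graph* is a finite set of individuals with a set of role assertions over $\Sigma$. An *ABox* $\mathcal A$ is a role graph together with finitely many assertions $A(a)$, for arbitrary concept names $A$. We read $p^-(a,a')\in\mathcal A$ as $p(a',a)\in\mathcal A$. The restriction of $\mathcal A$ to a set $Y$ of individuals is $\mathcal A|_Y$.

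An ABox is *over* a class $\mathcal C$ if its role graph belongs to $\mathcal C$. A class is *hereditary* if it is closed under renaming and restriction. We adopt unique names: the individuals of a knowledge base denote themselves.

**Ontologies.** The logic $\textit{DL-Lite}^{\mathcal{HR}}$ (Andreşel et al., 2018) has inclusions and disjointness axioms between roles and between the concepts $\top,\bot,A,\exists r$. It also has CRIs $r\cdot s\sqsubseteq t$ between role names, where $s$ is simple and $t$ is not. Subroles of simple roles are simple. A TBox is *positive* if it uses neither disjointness nor $\bot$.

A TBox is *regular* if, for each role $r$, the words of roles from which its role inclusions and their inverses derive $r$ form a regular language (Kazakov, 2010). We assume that automata for these languages are supplied. They can be computed under the syntactic restrictions of $\mathcal{SROIQ}$ (Horrocks et al., 2006), in particular when no CRI lies on a cycle of role inclusions. In that case we say that the CRIs are *acyclic*. We use $\mathcal{SROIQ}$ and its fragments $\mathcal{ELI}$, $\mathcal{ALC}$ and $\mathcal{ALCHI}$ with their usual definitions.

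**Queries.** An *instance query* has the form $C(x)$, for a concept $C$, or $r(x,y)$, for a role $r$. An *atomic query* has the form $A(x)$. An *ontology-mediated query* (OMQ) is a pair $Q=(\mathcal T,q)$, where $q$ is an instance query or a conjunctive query (CQ) without constants. Individual names that occur in $Q$ count as individuals of every ABox.

The *certain answers* over $\mathcal A$ are the tuples of individuals that satisfy $q$ in all models of $(\mathcal T,\mathcal A)$. We call $Q$ *UCQ-rewritable over $\mathcal C$* if some UCQ, evaluated directly on any ABox over $\mathcal C$, returns exactly the certain answers. Variables range over the individuals, and equalities are allowed. Rewritability into $\mathrm{UCQ}^{\neq}$, where inequalities are also allowed, and into FO is defined in the same way.

A *support* of a certain answer $\vec a$ is a set $Y$ of individuals, containing $\vec a$ and the names in $Q$, such that $\vec a$ is a certain answer over $\mathcal A|_Y$.

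**Lemma 1.** *Let $Q$ be an instance query over $\mathcal{SROIQ}$ or a CQ over regular $\textit{DL-Lite}^{\mathcal{HR}}$. For each $N$ one can compute a $\mathrm{UCQ}^{\neq}$ that returns only certain answers, and returns all those with a support of size at most $N$. In the second case no inequalities are needed.*

*Proof.* Enumerate, up to renaming, the ABoxes with at most $N$ individuals over $\Sigma$ and the concept names of $Q$, together with their certain answers. These answers are computable (Horrocks et al., 2006; Ortiz et al., 2011). Turn each ABox and answer into a query that lists the assertions and says that the individuals are distinct, keeping the names in $Q$ as constants. Take the union. It is sound because certain answers are preserved by injective homomorphisms that fix these names. In $\textit{DL-Lite}^{\mathcal{HR}}$ they are preserved by all homomorphisms, so the inequalities can be dropped. ∎

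**Normal form.** A TBox is in *normal form* if it consists of the following axioms, where $A,B,O$ are concept names:

- *universal axioms*: inclusions between Boolean combinations of concept names, $A\equiv\exists r.\mathrm{Self}$, $A\sqsubseteq\forall r.B$, $r\sqsubseteq r'$, and $\mathbf{disj}(r,r')$;
- *counting axioms*: $A\sqsubseteq{\geq}k\,r.B$ and $A\sqsubseteq{\leq}k\,r.B$;
- *singleton axioms*: $O$ has exactly one element.

For an instance query $Q$ over $\mathcal{SROIQ}$, one can compute a TBox in normal form such that $\vec a$ is a certain answer over $\mathcal A$ iff $\mathcal A$, with a few added concept assertions, is inconsistent with that TBox. The added assertions concern only $\vec a$ and the names in $Q$. This standard reduction is recalled in the appendix.

## 3 Chain-Bounded Data

**Definition 1 (Chains).** A *walk* of length $\ell$ in $\mathcal A$ consists of individuals $a_0,\dots,a_\ell$ and roles $r_1,\dots,r_\ell\in\Sigma^\pm$ with $r_i(a_{i-1},a_i)\in\mathcal A$. It is a *$c$-chain* if its steps $1,\dots,\ell$ can be coloured with at most $c$ colours so that any two steps $i<j$ of the same colour satisfy

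$$r_i=r_j\qquad\text{and}\qquad r_i(a_{i-1},a_j)\notin\mathcal A. \tag{1}$$

A class of role graphs is *chain-bounded* if, for every $c$, the $c$-chains in its members have bounded length.

Every contiguous part of a $c$-chain is a $c$-chain. Steps of the same colour end in different individuals, so a $c$-chain visits each individual at most $c+1$ times. The absence of $c$-chains of length $n$ is expressed by a universal FO sentence, and can therefore be tested by a database query.

**Example 1 (Short paths).** Suppose that the undirected simple paths in $\mathcal C$ have bounded length. The edges traversed by a $c$-chain form a connected graph of degree at most $2c+2$, which then has bounded size. Hence $\mathcal C$ is chain-bounded. This covers a dimension with boundedly many levels in which every member, and every attached fact, has at most one parent. Order constraints alone do not suffice, since they admit arbitrarily long induced zigzags between two levels. △

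**Example 2 (Hierarchies of any depth).** Let $p(a,a')$ hold iff $a'$ is a proper ancestor of $a$ in a forest. In any walk, some $a_j$ is an ancestor of all the other individuals visited. The step into $a_j$ goes up, and an earlier step of its colour would violate (1). The step out of $a_j$ goes down, and a later step of its colour would violate (1). The maximal length $f(c)$ of a $c$-chain thus satisfies $f(c)\le 2f(c-1)+2$, with $f(0)=0$. △

**Example 3 (Roles of low rank).** Suppose that each role is the set of nonzero entries of a matrix of rank at most $k$. By (1), the steps of one colour select a triangular submatrix with nonzero diagonal. So $c$-chains have length at most $ck$.

For instance, the role "$a$ and $a'$ differ in each of the attributes $f_1,\dots,f_d$" is given by the matrix $\prod_i(f_i(a)-f_i(a'))$, of rank at most $2^d$. For $d=2$ this class contains the complements of the line graphs of all bipartite graphs. It has unbounded clique-width and is not well-quasi-ordered by induced subgraphs. △

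### 3.1 Long Chains Prevent Rewriting

For each $c$ we define an ontology that follows $c$-chains. We regard the role as part of the colour, so that colours are elements $\kappa$ of $\{1,\dots,c\}\times\Sigma^\pm$, with role $r_\kappa$. Let $\mathcal T_c$ consist of the $\mathcal{ELI}$ axioms

$$\exists r_\kappa^-.P_{\kappa,e}\sqcap G_{\kappa,\kappa',\beta}\sqsubseteq P_{\kappa',e\oplus\beta},$$

where $\kappa$ is a colour, $\kappa'$ is a colour or the symbol $\mathsf{end}$, and $e,\beta\in\{0,1\}$. Let $Q_c=(\mathcal T_c,P_{\mathsf{end},0}(x))$. The bits will be used in Section 6.

An axiom $\exists r^-.P\sqcap G\sqsubseteq P'$ can be replaced by the following axioms, in which all roles except $r$ are fresh:

$$P\sqsubseteq\exists p,\quad p\sqsubseteq\bar p^{\,-},\quad G\sqsubseteq\exists g,\quad g\sqsubseteq\bar g^{\,-},\quad r\sqsubseteq r',$$
$$\bar p\cdot r'\sqsubseteq t_1,\quad t_1\cdot g\sqsubseteq t_2,\quad t_2\cdot\bar g\sqsubseteq t_3,\quad\exists t_3^-\sqsubseteq P'.$$

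These imply the original axiom. Conversely, any model of the original axiom expands to a model of them: take $p,\bar p$ to be the identity on $P$, take $g,\bar g$ to be the identity on $G$, and interpret the other fresh roles minimally. So $Q_c$ is equivalent to an atomic query over a positive $\textit{DL-Lite}^{\mathcal{HR}}$ TBox with acyclic CRIs. Its recursion passes through concept inclusions, so it lies outside the recursion-safe fragment.

Given a chain with colours $\kappa_1,\dots,\kappa_\ell$ and bits $\beta_1,\dots,\beta_\ell$, put $\kappa_{\ell+1}=\mathsf{end}$. We *label* the chain by the assertions

$$P_{\kappa_1,0}(a_0)\qquad\text{and}\qquad G_{\kappa_j,\kappa_{j+1},\beta_j}(a_j)\quad(1\le j\le\ell). \tag{2}$$

**Lemma 2.** *If $\mathcal C$ has arbitrarily long $c$-chains, then $Q_c$ is not $\mathrm{UCQ}^{\neq}$-rewritable over $\mathcal C$.*

*Proof.* Suppose there is a rewriting with at most $N$ terms in each disjunct. Take a $c$-chain of length $\ell>cN$ in a member of $\mathcal C$, and label it with all bits $0$. Then $a_\ell$ is a certain answer, so the rewriting has a match. The match omits some $a_k$ with $k\geq1$. Delete all concept assertions about $a_k$. The ABox is still over $\mathcal C$, and the match survives.

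We claim that every derivable $P$-fact now has the form $P_{\kappa_{j+1},0}(a_j)$ with $j<k$. Suppose that an axiom combines such a fact $P_{\kappa_i,0}(a_{i-1})$, where $i\le k$, with the $G$-assertion of position $j$. Then $\kappa_j=\kappa_i$ and $r_i(a_{i-1},a_j)\in\mathcal A$. By (1) we have $j\le i$. Also $j\ne k$, since that assertion was deleted. This proves the claim by induction. Hence $a_\ell$ is no longer a certain answer, a contradiction. ∎

## 4 Rewriting SROIQ over Chain-Bounded Data

Throughout this section, $\mathcal T$ is a TBox in normal form. We show that an inconsistent ABox with short chains has a small inconsistent restriction.

The idea is simplest without number restrictions and nominals. Take a minimal inconsistent set, fix the type of one of its individuals $u$, and pass to a minimal subset of the rest that is inconsistent with this choice. That subset was consistent before. So it contains a neighbour $v$ of $u$ that has just lost a possible type, and we continue from $v$. Earlier choices did not exclude that type, which gives condition (1). Short chains therefore bound the depth of a search tree of bounded degree.

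Number restrictions break this argument, because a choice can reduce the capacity of an individual without excluding any type. Nominals also make it harder to combine models. We deal with nominals first.

### 4.1 Frames

The *type* of an element consists of the concept names that contain it and the role names that have a loop at it. The *link* from $d$ to $e\ne d$ is the set of roles that contain $(d,e)$. If this link is $\lambda$, the link from $e$ to $d$ is $\lambda^-$.

A triple $(\tau,\lambda,\tau')$ is *counted* if $\mathcal T$ has an axiom $A\sqsubseteq{\leq}k\,r.B$ with $A\in\tau$, $r\in\lambda$ and $B\in\tau'$. An element $d$ *counts* $e\neq d$ if their types and link form a counted triple. Fix $m\ge1$ at least as large as the sum of the numbers in $\mathcal T$. In a model of $\mathcal T$, every element counts at most $m$ others.

Let $\Theta$ be a set of types, some of which are declared *royal*. A *profile* $\pi$ consists of:

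- a non-royal type $\tau_\pi\in\Theta$;
- a possibly empty link $\pi(\rho)$ for each royal type $\rho$;
- a number $\pi(\lambda,\tau')\in\{0,\dots,m\}$ for each nonempty link $\lambda$ and non-royal $\tau'\in\Theta$.

The *star* of $\pi$ is the interpretation with a centre of type $\tau_\pi$, one leaf of each royal type $\rho$ with link $\pi(\rho)$ from the centre, and $\pi(\lambda,\tau')$ leaves of type $\tau'$ with link $\lambda$ from the centre.

**Definition 2 (Frames).** A *frame* consists of a finite set $\Theta$ of types, a subset of royal types, a set $\Pi$ of profiles, and a number $b$. The signature is extended by one fresh concept name per royal type, which occurs in that type only. Each $\pi\in\Pi$ must satisfy:

- **F1.** The star of $\pi$ satisfies the universal axioms. Its centre satisfies the counting axioms, belongs to no singleton concept of $\mathcal T$, and is counted by no leaf of royal type.
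- **F2.** If $\pi(\lambda,\tau')>0$, then there is $\pi'\in\Pi$ of type $\tau'$ such that $\pi'(\lambda^-,\tau_\pi)>0$ whenever $(\tau',\lambda^-,\tau_\pi)$ is counted.

Consider an interpretation that realizes only types from $\Theta$, and each royal type exactly once. The elements of royal type are its *kings*. A *$(\lambda,\tau')$-neighbour* of $d$ is another element of type $\tau'$ to which $d$ has link $\lambda$. An element *fits* $\pi$ if:

- it has type $\tau_\pi$ and the links to the kings that $\pi$ prescribes; and
- for each entry $\pi(\lambda,\tau')$, it has at least that many $(\lambda,\tau')$-neighbours, and exactly that many if $(\tau_\pi,\lambda,\tau')$ is counted.

An element is *free* if it fits some profile in $\Pi$. By F1, free elements satisfy the counting axioms. The interpretation *conforms* to the frame if at most $b$ of its elements are not free.

The following two lemmas are proved in the appendix.

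**Lemma 3.** *One can compute finitely many frames such that every model of $\mathcal T$ has an expansion that conforms to one of them.*

Fix a frame. Let $\theta=|\Theta|$, and let $\mathcal M$ be the class of models of $\mathcal T$ that conform to it.

**Lemma 4.** *Let $\mathcal J\in\mathcal M$. Let $\mathcal P$ extend $\mathcal J$ by a finite set $X$ of new elements, leaving $\mathcal J$ unchanged. Suppose that $\mathcal P$ satisfies the universal axioms and that no element of $\mathcal J$ counts an element of $X$. Suppose also that each $x\in X$ has a profile $\pi_x\in\Pi$ such that:*

1. *$x$ has the type and the links to the kings that $\pi_x$ prescribes;*
2. *$x$ has at most $\pi_x(\lambda,\tau')$ many $(\lambda,\tau')$-neighbours whenever $\tau'$ is non-royal and $(\tau_{\pi_x},\lambda,\tau')$ is counted.*

*Then $\mathcal P$ is an induced substructure of a member of $\mathcal M$ in which the elements of $X$ and the free elements of $\mathcal J$ are free.*

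### 4.2 Combining Models

Fix an ABox $\mathcal A$. A *model of* a set $Z$ of individuals is a member of $\mathcal M$ that contains $Z$ and satisfies $\mathcal A|_Z$. We look for a small set without a model, so we may assume that every set of at most two individuals has one.

For $r\in\Sigma^\pm$, let $\lambda_r$ be the closure of $\{r\}$ under the role inclusions of $\mathcal T$ and their inverses. We call $r$ *idle* for $(\tau,\tau')$ if the link $\lambda_r$ between these types violates no axiom $A\sqsubseteq\forall s.B$ in either direction, and is counted in neither direction.

Two distinct individuals $u,w$ with given types form a *tight* pair if some $r$ with $r(u,w)\in\mathcal A$ is not idle for their types. This relation is symmetric. In a model of a tight pair, at least one member counts the other. We say that $u$ *binds* $w$ if the pair is tight and $u$ counts $w$.

**Definition 3 (Stages).** A *typed set* is a set of individuals, each with a type from $\Theta$. A *stage* is a nonempty sequence $K=(L_0,\dots,L_d)$ of disjoint typed sets. Let $X$ be a set of individuals disjoint from $\bigcup K$. A *$K$-model of $X$* is a model of $\bigcup K\cup X$ in which:

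- **S1.** The individuals of $\bigcup K$ have their given types.
- **S2.** The individuals of $L_1,\dots,L_d$ and $X$ are free.
- **S3.** No individual binds one in a later member of the sequence $L_0,\dots,L_d,X$.

We call $X$ *$K$-bad* if it has no $K$-model.

A $K$-model of $X$ is a $K$-model of every subset of $X$. Write $(K,L)$ for $K$ followed by $L$. If $L\subseteq X$, then a $(K,L)$-model of $X\setminus L$ is a $K$-model of $X$. Hence, if $X$ is $K$-bad, then $X\setminus L$ is $(K,L)$-bad.

Condition S3 temporarily forbids the typed individuals to spend any capacity on tight neighbours in $X$. The search in Lemma 8 will remove this assumption. The next lemma says that a set can become bad only through an edge that is not idle.

**Lemma 5.** *Let $\mathcal J$ be a $(K,L)$-model of $\emptyset$, and let $\mathcal I$ be a $K$-model of a set $X$ disjoint from $L$. Suppose that no $u\in L$ and $x\in X$ form a tight pair when $x$ has its type from $\mathcal I$. Then $X$ has a $(K,L)$-model.*

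*Proof.* Rename elements of $\mathcal J$ so that its domain is disjoint from $X$. Add $X$ with the types from $\mathcal I$, and choose for each $x\in X$ a profile $\pi_x\in\Pi$ that it fits in $\mathcal I$. Define the link from $x$ to another element $y$ by the first case that applies:

1. If $y$ is a king, use the link prescribed by $\pi_x$.
2. If $y\in\bigcup K\cup X$ and the pair is tight, use the link in $\mathcal I$.
3. If $y\in\bigcup K\cup L\cup X$, use the union of the $\lambda_r$ with $r(x,y)\in\mathcal A$.
4. Otherwise use the empty link.

All assertions on $\bigcup K\cup L\cup X$ hold. For case 1, note that $L$ contains no king by S2. A king in $\bigcup K$ has the same royal type in $\mathcal I$, so it receives its link from $\mathcal I$.

The links of cases 1 and 2 satisfy the universal axioms, by F1 and because $\mathcal I$ is a model. In case 3 all the roles $r$ are idle. So the link satisfies the $\forall$-axioms and is counted in neither direction. It satisfies the role inclusions by construction, and the disjointness axioms because $\{x,y\}$ has a model.

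No element of $\mathcal J$ counts $x$. This follows from F1 in case 1, and from S3 for $\mathcal I$ in case 2. Every non-king that $x$ counts comes from case 2, and has the same type and link in $\mathcal I$. Since $x$ fits $\pi_x$ there, condition 2 of Lemma 4 holds.

Lemma 4 now gives a member of $\mathcal M$ that satisfies S1 and S2. It satisfies S3 because $\mathcal J$ is unchanged and no element of $\mathcal J$ counts an element of $X$. ∎

### 4.3 Small Supports

A *kind* is a triple in $\Sigma^\pm\times\Theta\times\Theta$. Put

$$h=2|\Sigma|\theta^2,\qquad c=2h(m+1).$$

Assume from now on that $\mathcal A$ has no $c$-chain of length $n$, and let $\sigma=(m+1)^n$.

**Lemma 6.** *Let $\mathcal J$ be a model of $Z$.*

1. *Consider a walk through distinct individuals. Any set of its steps that lie within $Z$, and whose roles are not idle for the types in $\mathcal J$, can be coloured with $h(m+1)$ colours so that (1) holds.*
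2. *From any individual of $Z$, at most $\sigma$ individuals are reachable within $Z$ along the relation "binds", including the individual itself.*

*Proof.* We treat the steps of each kind $(r,\tau,\tau')$ separately. Since $\mathcal J$ contains such a step and $r$ is not idle, the link $\lambda_r$ is counted in at least one direction.

Suppose that $(\tau,\lambda_r,\tau')$ is counted. If steps $i<j$ of this kind violate (1), then $a_{i-1}$ counts $a_j$. So each step conflicts with at most $m$ later ones, and greedy colouring from the last step uses at most $m+1$ colours. If the reverse triple is counted, each step conflicts with at most $m$ earlier ones, and we colour from the first step.

For the second claim, a simple path along "binds" is a $c$-chain by the first claim, so it has length less than $n$. Each individual binds at most $m$ others. ∎

A typed set $L$ is *tied to* $v$ if $v\in L$ and every member of $L$ is reachable from $v$ along tight pairs in $L$. Below, *minimal* refers to set inclusion.

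**Definition 4 (Descents).** A *descent of length $d$* consists of stages $K_i=(L_0,\dots,L_i)$, minimal $K_i$-bad sets $X_i$, and individuals $v_i\in X_i$, for $0\le i\le d$. For $1\le i\le d$ we require:

- **D1.** $L_i\subseteq X_{i-1}$ is tied to $v_{i-1}$, and $X_i\subseteq X_{i-1}\setminus L_i$.
- **D2.** There are $u_i\in L_i$, an assertion $r_i(u_i,v_i)\in\mathcal A$, and a $K_{i-1}$-model $\mathcal I_i$ of $X_i$, such that $r_i$ is not idle for the given type of $u_i$ and the type of $v_i$ in $\mathcal I_i$.

**Lemma 7.** *Every descent has length less than $n$.*

*Proof.* For $i=1,\dots,d$, follow a simple path of tight pairs in $L_i$ from $v_{i-1}$ to $u_i$, using roles that are not idle. Then take the *linking step* $r_i(u_i,v_i)$. This is a walk of length at least $d$ through distinct individuals.

Since $X_d$ is nonempty and minimal, there is a $K_d$-model of $\emptyset$. Applying Lemma 6 to it, we colour all steps inside the sets $L_i$ with $h(m+1)$ colours.

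Give the $i$th linking step the kind described in D2. Suppose that linking steps $j<i$ have the same kind and that $r_i(u_j,v_i)\in\mathcal A$. The individual $u_j$ belongs to $\bigcup K_{i-1}$, and its given type is that of $u_i$. So $u_j$ and $v_i$ form a tight pair in $\mathcal I_i$, and one of them counts the other. By S3, $u_j$ does not bind $v_i$. Hence $v_i$ counts $u_j$ in $\mathcal I_i$.

For each $i$ this happens for at most $m$ indices $j$. Greedy colouring therefore handles the linking steps with another $h(m+1)$ colours. The walk is a $c$-chain, so $d<n$. ∎

Define $N_0=1$ and $N_{t+1}=(\theta N_t+1)^\sigma$.

**Lemma 8.** *In every descent of length $d$, we have $|X_d|\le N_{n-d}$.*

*Proof.* We use downward induction on $d$. The case $d=n$ is vacuous by Lemma 7. Let $d<n$, and write $K=K_d$, $X=X_d$, $v=v_d$ and $N=N_{n-d-1}$.

For each typed set $L\subseteq X$ tied to $v$, choose a minimal $(K,L)$-bad set $W_L\subseteq X\setminus L$. We claim that $|W_L|\le N$. Suppose that $W_L$ is nonempty. Then $\emptyset$ has a $(K,L)$-model. As a proper subset of $X$, the set $W_L$ has a $K$-model $\mathcal I$. By Lemma 5, some member of $L$ forms a tight pair with some member of $W_L$, typed as in $\mathcal I$. This extends the descent by $L_{d+1}=L$ and $X_{d+1}=W_L$, and the induction hypothesis proves the claim.

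Now build a search tree with levels $1,\dots,\sigma$. Level 1 contains $\{v\}$ with each possible type. The children of $L$ are the sets tied to $v$ that arise by adding one member of $W_L$ with some type. Let $Y$ consist of $v$ and the sets $W_L$ for all nodes $L$. Every node is a subset of $Y$, and

$$|Y|\le1+\sum_{j=1}^{\sigma}(\theta N)^j\le(\theta N+1)^\sigma.$$

Suppose that $Y$ has a $K$-model $\mathcal J$. Start at the node $L=\{v\}$ typed as in $\mathcal J$. Since $W_L$ is bad, $\mathcal J$ is not a $(K,L)$-model of $W_L$. The only condition that can fail is S3 between $L$ and $W_L$. So some member of $L$ binds some $w\in W_L$. Add $w$ with its type in $\mathcal J$, and repeat.

After $\sigma$ rounds we have $\sigma+1$ individuals reachable from $v$ along "binds". This contradicts Lemma 6. So $Y$ is $K$-bad, and $Y=X$ by minimality. ∎

**Proposition 1.** *If $\mathcal A$ has no $c$-chain of length $n$ and no model in $\mathcal M$, then some set of at most $\max\{2,(\theta N_n+1)^{b\sigma+1}\}$ individuals has no model in $\mathcal M$.*

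*Proof.* As before, we may assume that all sets of at most two individuals have models. For any typed set $L$, the set of all remaining individuals is bad for the stage $(L)$. Choose a minimal $(L)$-bad set $W_L$. If it is nonempty, it gives a descent of length $0$. So $|W_L|\le N_n$ by Lemma 8.

Build a tree with levels $0,\dots,b\sigma$ and root $\emptyset$. The children of $L$ arise by adding one member of $W_L$ with any type. The union $Y$ of the sets $W_L$ over all nodes has size at most $(\theta N_n+1)^{b\sigma+1}$.

Suppose that $Y$ has a model $\mathcal J$, and follow its types down the tree. At each node $L$, condition S2 or S3 fails for $W_L$. So some $w\in W_L$ is not free, or is bound by a member of $L$. Add $w$ and continue. We obtain $b\sigma+1$ individuals, each reachable along "binds" from an individual that is not free. At most $b$ individuals are not free, so this contradicts Lemma 6. ∎

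**Theorem 1.** *For every instance query $Q$ over $\mathcal{SROIQ}$, under unique names, one can compute a number $c$ and a function $N(n)\le2^{2^{O(n^2)}}$ with the following property. If an ABox has no $c$-chain of length $n$, then each of its certain answers has a support of size at most $N(n)$. The constant in the exponent depends on $Q$ and $\Sigma$.*

*Proof.* Reduce to inconsistency with a TBox in normal form. The added concept assertions do not affect chains. Compute the frames of Lemma 3, and let $c$ be the largest of their colour bounds.

For each frame, Proposition 1 gives a small set with no model that conforms to that frame. By Lemma 3, the union of these sets has no model of the TBox at all. Adding the answer and the names in $Q$ gives a support. Finally, $\sigma=2^{O(n)}$, so the recurrence gives $\log N_n=2^{O(n^2)}$. ∎

## 5 Conjunctive Queries and the Characterization

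For DL-Lite with regular CRIs, the bound extends to all conjunctive queries.

**Theorem 2.** *The conclusion of Theorem 1 also holds for every CQ over a regular $\textit{DL-Lite}^{\mathcal{HR}}$ TBox.*

*Proof.* Treat $\bot$ as a concept name. A knowledge base is then inconsistent iff its positive part entails one of finitely many Boolean CQs, which express an instance of $\bot$ or a violation of disjointness. So we may assume that the TBox $\mathcal T$ is positive. Normalize its concept inclusions to $A\sqsubseteq A'$, $A\sqsubseteq\exists r$ and $\exists r\sqsubseteq A$, where $A$ may be $\top$.

Take disjoint automata for the roles, and introduce a concept name $E_p$ for each state $p$. Form an $\mathcal{ELI}$ TBox $\mathcal T^\circ$ as follows:

- Drop the role axioms.
- Add $\top\sqsubseteq E_p$ for each final state $p$.
- Add $\exists s.E_{p'}\sqsubseteq E_p$ for each transition $(p,s,p')$.
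- Replace each $\exists r\sqsubseteq A$ by $E_p\sqsubseteq A$, where $p$ is the initial state for $r$.

The canonical model $\mathcal U_{\mathcal A}$ of $(\mathcal T^\circ,\mathcal A)$ attaches to each individual a tree that depends only on the concept names entailed there (Bienvenu & Ortiz, 2015). Add an $r$-edge between the ends of every walk accepted by the automaton for $r$. The result is a model of $(\mathcal T,\mathcal A)$. It is universal, since every model of $\mathcal T$ expands to one of $\mathcal T^\circ$. So certain answers are given by matches in $\mathcal U_{\mathcal A}$ in which role atoms are witnessed by accepted walks.

Fix such a match, and let $Z$ be the set of roots of the trees that contain the images of its variables. A witnessing walk either stays in one of these trees or splits into three parts. The first part runs inside a tree to its root $a\in Z$. The middle part runs from $a$ to some $a'\in Z$, taking the automaton from a state $p$ to a state $p'$. The last part runs inside the tree of $a'$.

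The existence of such a middle part is an instance query. Add to $\mathcal T^\circ$ the axioms $\exists s^-.F_{p_1}\sqsubseteq F_{p_2}$ for all transitions $(p_1,s,p_2)$, add the assertion $F_p(a)$, and ask for $F_{p'}(a')$.

Theorem 1 gives supports for these middle parts and for all concept names entailed at $Z$. Their number depends only on the OMQ. Let $Y$ be their union together with $Z$. In $\mathcal U_{\mathcal A|_Y}$, the individuals of $Z$ have the same trees as before, and all required middle parts exist. So $Y$ is a support of the answer. ∎

We can now state the characterization. It requires no closure property of the class.

**Theorem 3.** *For every class $\mathcal C$ of role graphs over a finite set of role names, with arbitrary concept assertions and under unique names, the following are equivalent:*

1. *$\mathcal C$ is chain-bounded.*
2. *Every atomic query over a positive $\textit{DL-Lite}^{\mathcal{HR}}$ TBox with acyclic CRIs is $\mathrm{UCQ}^{\neq}$-rewritable over $\mathcal C$.*
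3. *Every CQ over a regular $\textit{DL-Lite}^{\mathcal{HR}}$ TBox is UCQ-rewritable over $\mathcal C$.*
4. *Every instance query over $\mathcal{SROIQ}$ is $\mathrm{UCQ}^{\neq}$-rewritable over $\mathcal C$.*

*If a bound on the length of $c$-chains in $\mathcal C$ is computable from $c$, then the rewritings are computable.*

*Proof.* Theorems 1 and 2, with Lemma 1, show effectively that condition 1 implies conditions 3 and 4. Each of these implies condition 2. Lemma 2 shows that condition 2 implies condition 1. ∎

In particular, every $\mathcal{SROIQ}$ instance query has a $\mathrm{UCQ}^{\neq}$ rewriting over each class in Examples 1–3.

The support bounds also apply to query relaxation. Let $\mathcal C$ be hereditary and chain-bounded, and let $Q,Q'$ be OMQs as in conditions 3 or 4, without individual names. If $Q'$ misses an answer of $Q$ on some ABox over $\mathcal C$, it still misses it on a support of that answer. So whether $Q'$ relaxes $Q$ over $\mathcal C$ is determined by the ABoxes up to a size that depends only on $Q$ and $\mathcal C$.

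## 6 First-Order Rewritability

### 6.1 A Dichotomy

A *half-graph of size $t$* consists of a role $r$ and individuals $x_1,\dots,x_t,y_1,\dots,y_t$ such that $r(x_i,y_j)$ holds iff $i\ge j$. A class *excludes a half-graph* if, for some $t$, none of its members contains one of size $t$.

A chain is *strict* if any two steps $i<j$ of the same colour also satisfy $r_i(a_{j-1},a_i)\notin\mathcal A$.

**Lemma 9.** *If $\mathcal C$ excludes a half-graph and is not chain-bounded, then for some $c'$ it has arbitrarily long strict $c'$-chains.*

*Proof.* Fix $c$ such that $\mathcal C$ has arbitrarily long $c$-chains. For each such chain and each colour, with role $r$, define a graph $\Gamma$ on the steps of that colour: steps $i<j$ are adjacent iff $r(a_{j-1},a_i)$ holds. By (1), a clique in $\Gamma$ gives a half-graph of the same size. So the graphs $\Gamma$ have bounded clique number.

Gyárfás (1987) proved that graphs with bounded clique number and no induced path on $p$ vertices have bounded chromatic number. If some $p$ works for all $\Gamma$, we refine the colours of the chains by proper colourings of these graphs. This gives strict chains with boundedly many colours.

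Otherwise, for every $p$, some $\Gamma$ has an induced path on $p$ vertices. Form a bipartite graph with vertices $i^{\mathrm{out}}$ and $i^{\mathrm{in}}$ for each step $i$ on that path. Join $i^{\mathrm{out}}$ to $j^{\mathrm{in}}$ iff $r(a_{i-1},a_j)$ holds. The two copies of each step are adjacent. There is an edge between the copies of two different steps exactly when those steps are adjacent in $\Gamma$. So this graph is connected and has diameter at least $p-1$.

A shortest path between distant vertices is induced. It gives a long sequence $x_1,y_1,x_2,y_2,\dots$ of individuals such that $r(x_k,y_l)$ holds iff $l\in\{k-1,k\}$. Follow this sequence using $r$ and $r^-$ alternately, and colour each step by its direction and the parity of its index $k$. This is a strict 4-chain. ∎

**Theorem 4.** *Let $\mathcal C$ be hereditary and exclude a half-graph. Then exactly one of the following holds:*

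1. *$\mathcal C$ satisfies the equivalent conditions of Theorem 3.*
2. *Some atomic query over a positive $\textit{DL-Lite}^{\mathcal{HR}}$ TBox with acyclic CRIs cannot be evaluated over $\mathcal C$ in non-uniform $\mathrm{AC}^0$. In particular, it is not FO-rewritable over $\mathcal C$.*

*Proof.* The cases exclude each other because FO queries are in $\mathrm{AC}^0$. Suppose that $\mathcal C$ is not chain-bounded, and take $c'$ from Lemma 9. For each $\ell$, restrict a member of $\mathcal C$ to a strict $c'$-chain of length $\ell$. The result belongs to $\mathcal C$ and has at most $\ell+1$ individuals. Given bits $\beta_1,\dots,\beta_\ell$, label it as in (2).

By strictness, an axiom of $\mathcal T_{c'}$ can combine the $P$-fact of position $i-1$ only with the $G$-assertion of position $i$. So the derived facts are exactly

$$P_{\kappa_{j+1},\,\beta_1\oplus\dots\oplus\beta_j}(a_j)\qquad(0\le j\le\ell).$$

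Hence $a_\ell$ is a certain answer to $Q_{c'}$ iff the bits have even parity. The presence of each assertion depends on at most one bit. Since parity is not in $\mathrm{AC}^0$ (Furst et al., 1984), the claim follows. ∎

### 6.2 Two Limits

The first example shows that Theorem 4 needs its assumption on half-graphs.

**Proposition 2.** *There is a hereditary class that is not chain-bounded, over which every atomic query over $\mathcal{ALCHI}$ or positive regular $\textit{DL-Lite}^{\mathcal{HR}}$ is FO-rewritable.*

*Proof.* Take the finite restrictions of $\mathbb Z$ with $r(i,j)$ iff $j\le i+1$. The walks $0,1,\dots,\ell$ are 1-chains.

For these queries the normal form lies in $\mathcal{ALCHI}$. Consistency is then equivalent to the existence of a homomorphism to a fixed finite structure $H$ of types (Bienvenu et al., 2014). Let $R(x)$ be the set of $r$-successors of $x$. These sets are linearly ordered by inclusion.

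We claim that a homomorphism exists iff there are $S\subseteq H$ and individuals $x_\tau$, for $\tau\in S$, such that every individual $y$ has some $\tau\in S$ with these properties:

1. $\tau$ satisfies the concept assertions of $y$;
2. $R(y)\subseteq R(x_\tau)$;
3. $H$ has an $r$-edge from $\tau'$ to $\tau$ whenever $\tau'\in S$ and $y\in R(x_{\tau'})$.

Given a homomorphism, let $S$ be its image, and let $x_\tau$ have the largest successor set among the individuals mapped to $\tau$. Conversely, map each $y$ to a suitable $\tau$. If $r(y',y)$ holds and $y'$ is mapped to $\tau'$, then $y\in R(y')\subseteq R(x_{\tau'})$, so the edge is preserved. The condition is first-order. ∎

The second example shows that instance queries cannot be replaced by CQs in condition 4 of Theorem 3.

**Proposition 3.** *There is a hereditary chain-bounded class over which some Boolean CQ over an $\mathcal{ALC}$ TBox is not $\mathrm{UCQ}^{\neq}$-rewritable.*

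*Proof.* Let $\nu(z)$ be the exponent of $2$ in an integer $z\neq0$. For $e\in\{0,1\}$, define on $\mathbb Z$

$$r_e(x,y)\quad\text{iff}\quad y=x+1\ \text{ or }\ \nu(y-x-1)\equiv e\pmod2.$$

In the appendix we prove that the finite restrictions of this structure form a chain-bounded class. Both roles hold for $(x,y)$ exactly when $y=x+1$. Consider the TBox $\{\top\sqsubseteq A\sqcup B\}$ and the query

$$\exists x\,\exists y\ \big(A(x)\land r_0(x,y)\land r_1(x,y)\land B(y)\big).$$

Take the restriction to $\{0,\dots,\ell\}$, where $\ell\geq1$, with assertions $A(0)$ and $B(\ell)$. The query is entailed: in any model, take the least $y\ge1$ in $B$ and put $x=y-1$. If any individual is removed, we avoid the query by putting the smaller individuals in $A$ only and the larger ones in $B$ only. So supports have unbounded size, and no $\mathrm{UCQ}^{\neq}$ rewriting exists. ∎

## 7 Related Work

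Rewritability of a given OMQ over all ABoxes has been studied for expressive and for Horn description logics (Bienvenu et al., 2014, 2016). Assumptions on the data have been used to simplify DL-Lite rewritings (Rosati, 2012). Our starting point, the idea of obtaining rewritings from bounds on role chains in the data, is due to Andreşel et al. (2018). Their $k$-boundedness refers to the recursive roles of one recursion-safe TBox. It permits zigzags that this TBox cannot follow, and excludes long paths even when they have shortcuts. It is therefore incomparable with chain-boundedness, which concerns all ontologies at once.

Results of a similar form are known for monadic second-order logic. It has the same expressive power as FO on a subgraph-closed class of graphs exactly when tree-depth is bounded (Elberfeld et al., 2012). On hereditary classes, the boundary is bounded shrub-depth (Gajarský & Hliněný, 2015; Mählmann, 2025). Examples 2 and 3 lie beyond both boundaries.

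Well-quasi-ordering with labels also gives bounded supports, and Ding's theorem (1992) accounts for classes such as Example 1. By Dumas and Lopez (2026) and Duron, Mählmann and Toruńczyk (2026), a hereditary graph class is well-quasi-ordered with labels exactly when it has bounded clique-width and does not existentially transduce all paths. These results concern induced subgraphs and do not cover Example 3. Chains are a restricted, negation-free way of defining paths with colours. Existential positive transductions in general are studied by Mählmann and Siebertz (2026).

The closest combinatorial precursor is the work of Chudnovsky, Goedgebeur, Schaudt and Zhong (2020). They bound minimal obstructions to list 3-colouring by the length of *propagation paths* when lists have size at most two. For larger lists in particular graph classes, they guess colours and take unions of small obstructions. Rzążewski (2026) bounds list-colouring obstructions in $(P_4+sP_1)$-free graphs for any number of colours. Our descent follows the spirit of the path argument of Gyárfás (1987). It needs no structural description of the class, and it accommodates arbitrary types and counting. Kings come from work on two-variable logic (Grädel et al., 1997), and profiles adapt the star types used in its counting extension (Pratt-Hartmann, 2009).

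## 8 Discussion and Conclusions

We have characterized the classes of role graphs over which DL-Lite with regular CRIs has UCQ rewritings. Under unique names, the same classes admit $\mathrm{UCQ}^{\neq}$ rewritings for all $\mathcal{SROIQ}$ instance queries. The rewritings are sound on every ABox, and a first-order test on the role assertions certifies that they are complete.

Our support bounds are large, and we have not tried to optimize them. Two further questions remain open. The first is to characterize FO-rewritability in the presence of half-graphs, where Proposition 2 shows that the answer changes. The second is to find the right condition for arbitrary CQs over ontologies with disjunction. Proposition 3 suggests allowing the steps of a chain to be defined by conjunctive queries.

## Appendix

### Reduction to normal form

Assertions about concept names that do not occur in $Q$ are irrelevant, and we discard them. For a query $C(x)$ and a candidate answer $a$, add $M\sqsubseteq\neg C$ and $M(a)$. For $r(x,y)$ and $(a,a')$, add $M\sqsubseteq\forall r.\neg M'$, $M(a)$ and $M'(a')$. Here $M,M'$ are fresh. The candidate is a certain answer iff the result is inconsistent.

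Replace each nominal $\{o\}$ by a fresh singleton concept $O$, and add $O(o)$. The universal role is simulated by linking every element to a fresh singleton. Introducing names for subconcepts then gives the normal form, apart from the CRIs (Kazakov, 2008).

To remove these, replace each $A\sqsubseteq\forall r.B$ by axioms that follow the automaton for $r$ (Demri & de Nivelle, 2005):

- $A\sqsubseteq B_p$ for the initial state $p$;
- $B_p\sqsubseteq\forall s.B_{p'}$ for each transition $(p,s,p')$;
- $B_p\sqsubseteq B$ for each final state $p$.

Then drop the CRIs. Every model of the old TBox expands to a model of the new one. Conversely, close a model of the new TBox under the role inclusions. The automata guarantee the original $\forall$-axioms. Only non-simple roles change, and these do not occur in at-most restrictions, Self restrictions or disjointness axioms. The construction of the TBox is independent of the ABox.

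### Existence of frames

*Proof of Lemma 3.* Let $\mathcal H$ be a model of $\mathcal T$. Give a fresh concept name to each element whose type is realized finitely often. There are finitely many such elements. Let $\Theta$ be the set of types realized after this expansion, and declare the types of these elements royal. Every other type in $\Theta$ is realized infinitely often.

Assign to each non-king the profile that records its type, its links to the kings, and its numbers of neighbours truncated at $m$. It fits this profile, because it counts at most $m$ elements. Let $\Pi$ contain the profiles that are assigned infinitely often. There are finitely many profiles, so only finitely many elements are not free. Let $b$ be their number.

We check F1 for $\pi\in\Pi$. The types and links of its star occur in $\mathcal H$, so the universal axioms hold. Truncation at $m$ preserves the counting axioms at the centre. Infinitely many elements have profile $\pi$, so they lie in no singleton concept and no king counts them.

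For F2, suppose that $\pi(\lambda,\tau')>0$. If the reverse triple is counted, each of the infinitely many elements with profile $\pi$ is counted by a $(\lambda,\tau')$-neighbour. Each such neighbour counts at most $m$ elements, so there are infinitely many of them. Infinitely many share a profile $\pi'$, and this profile has $\pi'(\lambda^-,\tau_\pi)>0$. If the reverse triple is not counted, take any profile assigned to infinitely many elements of type $\tau'$.

Thus every model has an expansion that conforms to some frame $F$. For a fixed $F$, having such an expansion is expressed by an FO sentence $\varphi_F$, since the fresh concept names are singletons and can be replaced by existentially quantified elements. The theory

$$\mathcal T\cup\{\neg\varphi_F\mid F\text{ is a frame}\}$$

is unsatisfiable. By compactness, finitely many frames suffice. Frames can be enumerated because F1 and F2 are decidable, so a search for a first-order refutation finds a sufficient finite set. ∎

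### Extending a model

*Proof of Lemma 4.* Process elements in a queue, starting with $X$. To process an element $d$ with profile $\pi$, consider each entry $\pi(\lambda,\tau')$. Add fresh $(\lambda,\tau')$-neighbours of $d$ until it has at least that many. Give each fresh element a profile $\pi'$ supplied by F2, link it to the kings as $\pi'$ prescribes, and put it in the queue. Let $\mathcal J'$ be the limit.

Every element in the queue satisfies conditions 1 and 2 of the lemma. For a fresh element, the only non-king neighbour is its parent, and F2 reserves a place for the parent if it is counted. After processing, an element therefore fits its profile, and it gains no further neighbours. So all elements outside $\mathcal J$ are free and satisfy the counting axioms.

Elements of $\mathcal J$ gain only non-king neighbours that they do not count. For neighbours in $X$ this is assumed, and for later neighbours of kings it follows from F1. So they still satisfy the counting axioms, and those that were free remain free.

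Every type and link added to $\mathcal P$ occurs in a star, so the universal axioms hold. No new element has a royal type or lies in a singleton concept. Hence $\mathcal J'\in\mathcal M$. ∎

### Chain-boundedness in Proposition 3

We first bound an auxiliary kind of sequence.

**Claim.** *Let $z_0,\dots,z_\ell$ be integers. Colour the steps with $k$ colours, each carrying a parity $e$. Suppose that for each step $i$, with parity $e$:*

- *$z_i=z_{i-1}$ or $\nu(z_i-z_{i-1})\equiv e \pmod 2$;*
- *every later step $j$ of the same colour has $z_j\ne z_{i-1}$ and $\nu(z_j-z_{i-1})\not\equiv e \pmod 2$.*

*Then $\ell\le g(k)$, where $g(0)=0$ and $g(k)=(2k+1)g(k-1)+2k$.*

*Proof.* We use induction on $k$. If all $z_i$ are equal, no colour repeats. Otherwise let $v$ be the least value of $\nu$ on a nonzero difference. The $z_i$ fall into two classes modulo $2^{v+1}$, and differences between the classes have $\nu=v$.

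Suppose that step $i$ crosses between the classes. Then its parity is that of $v$. So no later step of its colour ends in the class of $z_i$, and no earlier step of its colour starts in the class of $z_{i-1}$. Each colour therefore crosses at most twice. Each maximal stretch without crossings is adjacent to a crossing step and omits the colour of that step. There are at most $2k+1$ stretches, and the bound follows. ∎

Now take a $c$-chain in the structure of Proposition 3. For step $i$, put

$$(p_i,q_i)=\begin{cases}(a_{i-1},\,a_i-1)&\text{if its role is }r_e,\\(a_{i-1}-1,\,a_i)&\text{if its role is }r_e^-.\end{cases}$$

Then $q_i=p_i$ or $\nu(q_i-p_i)\equiv e \pmod 2$. For a later step $j$ of the same colour, (1) gives $q_j\ne p_i$ and $\nu(q_j-p_i)\not\equiv e \pmod 2$. Also $|p_{i+1}-q_i|\le1$.

Choose $k$ with $2^k>c$, and let $M=4^k$. At most $cM^2$ steps have $p_i\not\equiv q_i\pmod M$. Otherwise two of them, $i<j$, would agree in colour and in both residues, which gives $\nu(q_j-p_i)=\nu(q_i-p_i)$. It thus suffices to bound chains in which $p_i\equiv q_i\pmod M$ for every step.

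In such a chain, consider the residues modulo $M$ of the $p_i$ for one colour. Any two distinct residues have their lowest differing binary digit at a position of parity $1-e$. There are $k$ such positions, so there are at most $2^k$ residues. Over all colours, the $p_i$ take at most $c2^k<M$ residues.

Define $t_1=0$ and $t_{i+1}=t_i+p_{i+1}-q_i$. Then $p_i\equiv p_1+t_i\pmod M$. The values $t_i$ form an interval of integers, so there are fewer than $M$ of them. Refine the colour of step $i$ by $t_i$, and put

$$z_{i-1}=p_i-t_i,\qquad z_i=q_i-t_i.$$

These definitions agree for consecutive steps. For steps $i\le j$ of the same refined colour, $z_j-z_{i-1}=q_j-p_i$. The claim now bounds the length by $g(cM)$. Hence the class is chain-bounded. ∎
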